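# Essential Solutions of Finite-Dimensional Generalized Ky Fan Inequality Problems and Homotopy Groups of Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract** A generalized Ky Fan inequality problem is given by a trifunction $f$, a set-valued map $T$ and a constraint map $S$. For problems on a convex body in $\mathbb R^n$, $n\ge2$, we ask which solutions survive all small perturbations of $(T,S)$, and whether they also survive perturbations of $f$. For $f(x,y,u)=\langle y,u-x\rangle$ and continuous $T$, we answer the first question by a necessary and sufficient condition. If the solution $x_0$ is isolated and its multipliers lie in the relative interior of the $k$-dimensional set $T(x_0)$, the condition is that a class in $\pi_{n-1}(\mathbb S^{n-k-1})$ be nonzero, and every class occurs. If, in addition, the constraint is inactive, then $x_0$ survives joint perturbations of $(f,T,S)$ exactly when the $k$-fold suspension of this class is nonzero. We also give a sufficient condition for stability under joint perturbations for properly $C$-quasiconvex vector trifunctions.

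**Keywords** Generalized Ky Fan inequality problems · Essential solutions · Properly $C$-quasiconvex functions · Homotopy groups of spheres · Stability

## 1 Introduction

In what follows, $n\ge2$ and $E\subset\mathbb R^n$ is a compact convex set with nonempty interior. Further, $D$ is a nonempty closed convex subset of a Banach space, and $Z$ is a real locally convex Hausdorff space ordered by a closed convex cone $C$.

Let $M$ be the set of pairs $(T,S)$ of maps with nonempty compact convex values, where $T:E\to2^D$ is upper semicontinuous and $S:E\to2^E$ is continuous. With $h$ the Hausdorff metric, put
$$\rho((T,S),(T',S')):=\sup_{x\in E}h(T(x),T'(x))+\sup_{x\in E}h(S(x),S'(x)).$$
Given $f:E\times D\times E\to Z$, a point $x$ solves the generalized Ky Fan inequality problem iff $x\in S(x)$ and some $y\in T(x)$ satisfies
$$f(x,y,u)\ge0,\quad\forall u\in S(x).\tag{1}$$
We call such a $y$ a *multiplier*. We write $W(x)$ for the set of multipliers and $\psi_f(T,S)$ for the set of solutions. The *linear problem* is the case
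$$D=\mathbb R^n,\quad Z=\mathbb R,\quad C=[0,\infty),\quad f(x,y,u)=\langle y,u-x\rangle,$$
that is, the generalized quasivariational inequality.

Hou, Gong and Yang [1] proved that (1) is solvable for a class of properly $C$-quasiconvex trifunctions. Keeping $f$ fixed, they also showed that $\psi_f$ is upper semicontinuous on $M$. Thus small perturbations create no distant solutions, but they may destroy existing ones. We ask: *which solutions cannot be destroyed, and does it matter that $f$ is kept fixed?*

Solutions that cannot be destroyed are called essential, after Fort [2]. For Ky Fan's inequality, all solutions of a generic problem are essential [3], and the solution set has an essential component [4]. These theorems do not decide whether a given solution is essential. The usual test is a nonzero degree; see O'Neill [5] for fixed points and Kien et al. [6] for generalized variational inequalities. The work closest to ours is that of Franek and Krčál [7]. They characterize robust solvability of single-valued, possibly underdetermined, equations by the nonextendability of a map into a sphere. Our treatment of perturbations of $f$ adapts their idea.

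When $f$ is fixed, the convexity of the perturbed values leads to a finer obstruction. For the linear problem with continuous $T$, we characterize all essential compact sets of solutions. Now suppose that $x_0$ is an isolated solution, $k=\dim T(x_0)$, and $W(x_0)$ lies in the relative interior of $T(x_0)$. We attach to $x_0$ a class $\alpha\in\pi_{n-1}(\mathbb S^{n-k-1})$ and prove the following.

- The solution survives perturbations of $(T,S)$ iff $\alpha\ne0$. The degree, by contrast, is zero whenever $k\ge1$.
- It survives perturbations of $(f,T,S)$ if the suspension $\Sigma^k\alpha$ is nonzero. The converse holds when $x_0\in\operatorname{int}S(x_0)$.
- For such solutions the two kinds of stability agree when $n\ge2k+3$. When $n=2k+2\ge4$, they always agree iff $n=6$ or $n=14$.

Section 2 contains definitions and two lemmas. Perturbations of $(T,S)$ are treated in Sect. 3. Section 4 deals with joint perturbations for general vector trifunctions. The two kinds of stability are compared in Sect. 5.

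## 2 Preliminaries

We write $\mathbb B$ and $\mathbb S^{n-1}$ for the closed unit ball and the unit sphere of $\mathbb R^n$. Let $\mathcal K$ be the space of nonempty compact convex subsets of $\mathbb R^n$ with the metric $h$. For $A\in\mathcal K$, the symbols $\sigma_A$, $\Pi_A$, $\operatorname{ri}A$ and $\operatorname{rbd}A$ denote the support function, metric projection, relative interior and relative boundary. The point $\Pi_A(z)$ depends continuously on $(A,z)$.

We extend every pair in $M$ to $\mathbb R^n$ by composing it with $\Pi_E$. This changes neither $\rho$ nor the solutions. Neighborhoods of subsets of $E$ are taken in $\mathbb R^n$.

A map $g$ into $Z$ is *$C$-continuous* iff, for each point $w_0$ and each neighborhood $V$ of $0$, we have $g(w)\in g(w_0)+V+C$ for $w$ near $w_0$. It is *properly $C$-quasiconvex* iff $v\in[u_1,u_2]$ implies $g(v)\le g(u_1)$ or $g(v)\le g(u_2)$.

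**Definition 2.1** A trifunction $f$ is *admissible* iff it is $C$-continuous and $(-C)$-continuous, is properly $C$-quasiconvex in its third variable, and satisfies $f(x,y,x)\ge0$ on $E\times D$. We say that $f'$ is *$V$-close* to $f$ iff all values of $f'-f$ lie in $(V+C)\cap(V-C)$.

These are the hypotheses of [1], with the diagonal condition imposed for every $y\in D$ because $T$ varies. For real-valued functions, closeness is uniform closeness.

**Definition 2.2** Let $f$ be admissible and let $Q\subset\psi_f(T,S)$ be nonempty and compact.

(i) $Q$ is *essential* iff, for each neighborhood $U$ of $Q$, there is $\delta>0$ such that $\psi_f(T',S')$ meets $U$ for all $(T',S')\in M$ within distance $\delta$ of $(T,S)$.

(ii) $Q$ is *fully essential* iff, for each such $U$, there are $\delta>0$ and a neighborhood $V$ of $0$ such that $\psi_{f'}(T',S')$ meets $U$ for all such $(T',S')$ and all admissible $f'$ that are $V$-close to $f$.

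We apply these terms to a solution $x_0$ by taking $Q=\{x_0\}$. Thus $\psi_f$ is lower semicontinuous at $(T,S)$ iff every solution is essential.

We use two classical theorems.

*Cellina's theorem* [8]. Consider an upper semicontinuous map on a compact metric space whose values are nonempty compact convex subsets of $D$. Every $\varepsilon$-neighborhood of its graph contains the graph of a continuous map into $D$.

*Borsuk's theorem* [9]. Let $H$ be a closed subset of a compact metric space $\Gamma$. If two maps $H\to\mathbb S^{n-1}$ are homotopic and one extends continuously to $\Gamma$, then so does the other.

For $A,B\in\mathcal K$, let
$$d(A,B):=\operatorname*{argmin}_{v\in B}\ \big(\sigma_A(v)+\tfrac12|v|^2\big).$$
This is the steepest descent direction of multicriteria optimization [10], restricted to $B$. Let $L(A,B)$ be the set of $p\in\mathbb S^{n-1}$ for which there are $s\ge0$ and $y\in A$ with
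$$\langle y,p\rangle=\sigma_A(p),\qquad sp=\Pi_B(-y).\tag{2}$$

**Lemma 2.1**

(i) *$v=d(A,B)$ iff some $y\in A$ satisfies $\langle y,v\rangle=\sigma_A(v)$ and $v=\Pi_B(-y)$.*

(ii) *The map $d$ is continuous and $L$ has a closed graph. Where $d\ne0$, we have $L=\{d/|d|\}$.*

(iii) *If $p\in L(A,B)$ and $t\ge0$, then $|d(A-tp,B+tp)|\ge t$.*

*Proof* Part (i) is the optimality condition for the convex program defining $d$. The minimizer is unique, so Berge's theorem gives continuity. The graph of $L$ is closed because $s$ and $y$ in (2) stay bounded along a convergent sequence of triples $(A,B,p)$. By (i), (2) implies $sp=d(A,B)$, and (2) holds for $p=d/|d|$ when $d\neq0$. Finally, if $(s,y)$ satisfies (2) for $(A,B)$, then $(s+t,y-tp)$ satisfies it for $(A-tp,B+tp)$. □

For the linear problem, put
$$d(x):=d(T(x),S(x)-x),\qquad L(x):=L(T(x),S(x)-x).$$
By Lemma 2.1(i), the solutions are the zeros of $d$. At a solution, $W(x)$ is compact and convex, and
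$$L(x)=\{p\in\mathbb S^{n-1}:\sigma_{W(x)}(p)=\sigma_{T(x)}(p)\}.\tag{3}$$
In words, $L(x)$ is the set of outer unit normals to $T(x)$ at the multipliers.

**Lemma 2.2** *Consider the linear problem with $T$ continuous. Suppose that $\rho((T',S'),(T,S))<\delta$ and that $(T',S')\in M$ has no solution in a compact set $K$. Then $T'$ can be replaced by a continuous map with the same properties.*

*Proof* The pairs $(x,y)\in(K\cap E)\times\mathbb R^n$ with $x=\Pi_{S'(x)}(x-y)$ form a closed set. It misses the compact graph of $T'|_E$, and hence the $2\varepsilon$-neighborhood of that graph for some $\varepsilon>0$.

By upper semicontinuity and Lebesgue's covering lemma, all small $\ell>0$ have the following property. For each $x\in E$ there is $z\in E$ such that $|z-x|<\varepsilon$ and $T'(x')\subset T'(z)+\varepsilon\mathbb B$ for all $x'\in E$ with $|x'-x|<\ell$.

Take a finite partition of unity $(\lambda_i)$ on $E$ subordinate to open balls of radius $\ell$ with centers $x_i\in E$. Set $T''(x):=\sum_i\lambda_i(x)T'(x_i)$. This map is continuous and $T''(x)\subset T'(z)+\varepsilon\mathbb B$, so $(T'',S')$ has no solution in $K$. Moreover,
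$$h(T''(x),T(x))\le\max_{\lambda_i(x)>0}\big(h(T'(x_i),T(x_i))+h(T(x_i),T(x))\big).$$
Since $T$ is uniformly continuous, the distance to $(T,S)$ remains below $\delta$ for small $\ell$. □

## 3 Perturbation of the Set-Valued Maps

In this section we consider the linear problem for a pair $(T,S)\in M$ with $T$ continuous. The perturbations range over all of $M$.

**Theorem 3.1** *A nonempty compact set $Q$ of solutions fails to be essential iff it has a compact neighborhood $K$ with the following property: for every $\varepsilon>0$, some continuous $p:K\to\mathbb S^{n-1}$ has its graph in the $\varepsilon$-neighborhood of $\operatorname{Graph}(L|_K)$.*

*Proof* (I) Suppose that $Q$ is not essential. There are a compact neighborhood $K$ of $Q$ and pairs $(T_j,S_j)\to(T,S)$ without solutions in $K$. By Lemma 2.2 we may take each $T_j$ continuous. By Lemma 2.1(ii),
$$L(T_j(x),S_j(x)-x)=\{p_j(x)\},\quad x\in K,$$
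with $p_j$ continuous. Since $L$ has a closed graph, every cluster point of a sequence $(x_j,p_j(x_j))$ with $x_j\in K$ belongs to $\operatorname{Graph}(L|_K)$. By compactness, $p_j$ has the required property for large $j$.

(II) Conversely, let $K$ have the stated property. After a translation, $R\mathbb B\subset E$ for some $R>0$. Fix $t>0$. By Lemma 2.1(iii), the continuous function
$$(x,p)\mapsto|d(T(x)-tp,\ S(x)+tp-x)|$$
is at least $t$ on the compact set $\operatorname{Graph}(L|_K)$. It is therefore positive on an $\varepsilon$-neighborhood of that set. Hence there is a continuous $p:K\to\mathbb S^{n-1}$ with
$$d(T(x)-tp(x),\ S(x)+tp(x)-x)\ne0,\quad\forall x\in K.\tag{4}$$
Extend $p$ to a continuous map $\mathbb R^n\to\mathbb B$. Put $\lambda:=1+t/R$ and, for $x\in E$,
$$T_t(x):=T(\lambda x)-tp(\lambda x),\qquad S_t(x):=\lambda^{-1}\big(S(\lambda x)+tp(\lambda x)\big).$$
Since $E+t\mathbb B\subset\lambda E$, we have $(T_t,S_t)\in M$. Uniform continuity gives $(T_t,S_t)\to(T,S)$ as $t\to0$.

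The condition $d(A,B)=0$ is unchanged when $B$ is multiplied by a positive number. So, by (4), $x$ does not solve the perturbed problem if $\lambda x\in K$. For all small $t$, this excludes a fixed neighborhood of $Q$. □

Now let $x_0$ be an isolated solution. For small $r>0$ define
$$\gamma_r(\theta):=\frac{d(x_0+r\theta)}{|d(x_0+r\theta)|},\quad\theta\in\mathbb S^{n-1}.$$
The closedness of the graph of $L$ has two consequences. First, $L(x_0)\ne\emptyset$. Second, if $G\subset\mathbb S^{n-1}$ is open and contains $L(x_0)$, then $L(x)\subset G$ near $x_0$. For small $r$, the maps $\gamma_r$ therefore take values in $G$ and are homotopic to one another in $G$.

**Theorem 3.2** *An isolated solution $x_0$ is essential iff there is an open set $G$, with $L(x_0)\subset G\subset\mathbb S^{n-1}$, in which $\gamma_r$ is not null-homotopic for small $r$.*

*Proof* Suppose that $x_0$ is not essential, and fix $G$. Take $K$ and maps $p_j$ from Theorem 3.1, with $\varepsilon=1/j$. Choose a ball $x_0+r\mathbb B\subset K$ that contains no other solution and on which $L(x)\subset G$. By compactness, $p_j$ maps this ball into $G$ for large $j$, and $p_j\to d/|d|$ uniformly on its boundary. Hence $\gamma_r$ is homotopic in $G$ to a map that extends over the ball.

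Conversely, suppose that $\gamma_r$ is null-homotopic in each $G$ for small $r$. Let $K$ be a closed ball about $x_0$ containing no other solution. Given $\varepsilon$, let $G$ be the open $\varepsilon/2$-neighborhood of $L(x_0)$ and take $r<\varepsilon/2$ small. Put $p=d/|d|$ where $|x-x_0|\ge r$, and extend $p$ over the inner ball with values in $G$. Theorem 3.1 shows that $x_0$ is not essential. □

Write $A:=T(x_0)$, $W:=W(x_0)$ and $k:=\dim A$. Let $F$ be the linear subspace parallel to the affine hull of $A$, and let $P$ be the orthogonal projection onto $F^\perp$.

If $W\subset\operatorname{ri}A$, then (3) shows that $L(x_0)$ is the unit sphere of $F^\perp$. In particular $k<n$, and for small $r$ we obtain a class
$$\alpha(x_0):=\big[P\gamma_r/|P\gamma_r|\big]\in\pi_{n-1}(\mathbb S^{n-k-1}).$$
Only the vanishing of this class and of its suspensions will matter, so orientations may be chosen freely. For $k=n-1$ the class is zero.

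**Corollary 3.1** *Let $x_0$ be an isolated solution.*

(i) *If $W\ne A$, then $\deg\gamma_r=0$. If $W=A$, or if $n\le3$, then $x_0$ is essential iff $\deg\gamma_r\ne0$.*

(ii) *If $W\subset\operatorname{ri}A$, then $x_0$ is essential iff $\alpha(x_0)\ne0$.*

(iii) *If $W$ is a single point of $\operatorname{rbd}A$, then $x_0$ is not essential.*

*Proof* (i) By (3), $L(x_0)=\mathbb S^{n-1}$ iff $W=A$. In that case apply Theorem 3.2 and Hopf's degree theorem. Otherwise it suffices to consider proper open subsets $G$. Then $\gamma_r$ is not onto and has degree zero. If $n\le3$, the components of $G$ are arcs or noncompact surfaces. Their groups $\pi_{n-1}$ vanish, so $x_0$ is not essential.

(ii) The sphere $L(x_0)$ has arbitrarily small neighborhoods on which $p\mapsto Pp/|Pp|$ is a deformation retraction.

(iii) Here $L(x_0)=N\cap\mathbb S^{n-1}$, where $N$ is the normal cone to $A$ at a relative boundary point. There is a unit vector $p_0\in N$ with $-p_0\notin N$. The normalized straight-line homotopy to $p_0$ contracts $L(x_0)$ within itself. By compactness, it contracts a neighborhood of $L(x_0)$ within any given $G$. □

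*Example 3.1* Let $0\le k<n$, and let $\xi:\mathbb R^n\to\mathbb R^{n-k}$ be continuous with $\xi^{-1}(0)=\{0\}$. Put
$$E=\mathbb B,\qquad S(x)=E,\qquad T(x)=\{-\xi(x)\}\times[-1,1]^k.$$
By Lemma 2.1(i), $d(x)=(\xi(x),0)$ near $0$. So $0$ is an isolated solution with $W=\{0\}\subset\operatorname{ri}A$, and $\alpha(0)$ is the class of $\xi/|\xi|$. Taking $\xi$ positively homogeneous, we obtain every element of $\pi_{n-1}(\mathbb S^{n-k-1})$.

This example and Corollary 3.1(ii), (iii) give the following.

**Corollary 3.2** *Among linear problems in $\mathbb R^n$ with continuous $T$, an essential isolated solution $x_0$ with a unique multiplier and $\dim T(x_0)=k$ occurs iff $k<n$ and $\pi_{n-1}(\mathbb S^{n-k-1})\ne0$.*

For instance, let $n\ge13$. By the tables in [11], the values $k=0,1,2,3,6$ occur, while $k=4$ and $k=5$ do not.

*Remark 3.1* Continuity of the unperturbed $T$ is needed. Let $S\equiv E=\mathbb B$, $T(0)=\mathbb B$, and $T(x)=\{(1,0,\dots,0)\}$ for $x\ne0$. Every convex set close to $\mathbb B$ contains $0$. So $0$ is an essential isolated solution with a unique multiplier, although $k=n$.

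## 4 Perturbation of the Trifunction

In this section $f$ is any admissible trifunction and $(T,S)$ is any pair in $M$. Let $\Lambda$ be the set of $(x,y)\in E\times D$ satisfying $x\in S(x)$ and (1).

An *improvement* at $(x,y)\in\mathbb R^n\times D$ is a point $u\in S(x)$ such that $x\notin S(x)$ or $f(x,y,u)\notin C$. This device comes from the theory of abstract economies [12]. The improvements at $(x,y)$ form a convex set, by proper quasiconvexity. This set does not contain $x$, and it is empty iff $(x,y)\in\Lambda$.

**Lemma 4.1** *Let $u(x,y)$ be a continuous choice of improvement on a compact set $H$. There are $\delta>0$ and a neighborhood $V$ of $0$ with the following property. Suppose that $\sup_xh(S'(x),S(x))<\delta$ and that $f'$ is $V$-close to $f$. If $(x',y')\in\mathbb R^n\times D$ is within $\delta$ of $(x,y)\in H$, and $u'\in S'(x')$ is within $\delta$ of $u(x,y)$, then $u'$ is an improvement at $(x',y')$ for $(f',S')$.*

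*Proof* By compactness, it suffices to treat one point $(x,y)$ with improvement $u$. If $x\notin S(x)$, then $x'\notin S'(x')$ for small $\delta$. Otherwise choose $V$ so that $f(x,y,u)+V+V$ misses $C$. Then $f(x,y,u)+V+V-C$ misses $C$ too. For small $\delta$, $(-C)$-continuity places $f'(x',y',u')$ in this set whenever $x'\in E$. If $x'\notin E$, then $x'\notin S'(x')$. □

In particular, $\Lambda$ is closed, and an improvement $u$ at one point yields the continuous improvement $\Pi_{S(x')}(u)$ nearby. A partition of unity gives a continuous improvement $u(x,y)$ on $(\mathbb R^n\times D)\setminus\Lambda$. Put
$$c(x,y):=\frac{u(x,y)-x}{|u(x,y)-x|}.$$
By convexity, any two continuous improvements on a set give homotopic maps $c$ there.

**Definition 4.1** For a compact $K\subset\mathbb R^n$, let $\Gamma_K$ be the compact set $\operatorname{Graph}(T|_K)$. We call $K$ *obstructed* iff there is a compact $H\subset\Gamma_K\setminus\Lambda$ such that $c|_H$ has no continuous extension $\Gamma_K\to\mathbb S^{n-1}$.

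By Borsuk's theorem, this does not depend on the choice of $u$. A compact set containing an obstructed set is obstructed.

**Theorem 4.1** *Let $Q$ be a nonempty compact set of solutions.*

(i) *If every compact neighborhood of $Q$ is obstructed, then $Q$ is fully essential.*

(ii) *The converse holds if $C\ne-C$, $f(x,y,x)=0$ on $E\times D$, $Q\subset\operatorname{int}E$, and $S(x)=E$ near $Q$.*

*Proof* Step (I) proves (i), and Steps (II)–(IV) prove (ii).

(I) Let $K$ be a compact neighborhood of $Q$, and let $H$ be as in Definition 4.1. Take $\delta$ and $V$ from Lemma 4.1, with $\delta<\min_H|u-x|$. Suppose that an admissible $V$-close $f'$ and a pair $(T',S')$ at distance less than $\delta/2$ give no solution in $K$. Denote their associated objects by $\Lambda',u',c',\Gamma'_K$. The compact set $\Gamma_K'$ misses the closed set $\Lambda'$.

Apply Cellina's theorem on $\Gamma_K$ to the upper semicontinuous map
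$$(x,y)\mapsto\{y'\in T'(x):\|y'-y\|\le\delta/2\}.$$
We obtain a continuous $\tau:\Gamma_K\to D$ with $\|\tau(x,y)-y\|<\delta$ and $(x,\tau(x,y))\notin\Lambda'$.

On $H$, the point $\tilde u:=\Pi_{S'(x)}(u(x,y))$ is within $\delta$ of $u(x,y)$. By Lemma 4.1 it is an improvement at $(x,\tau)$ for $(f',S')$. Neither of the segments $[u,\tilde u]$ and $[\tilde u,u'(x,\tau)]$ contains $x$. Hence $c|_H$ is homotopic to the restriction of $c'(x,\tau(x,y))$, which is defined on all of $\Gamma_K$. By Borsuk's theorem $c|_H$ extends, a contradiction.

(II) Assume the hypotheses of (ii), and let $K$ be an unobstructed compact neighborhood of $Q$. Shrinking it, we may assume that $K\subset\operatorname{int}E$ and $S=E$ on $K$. Given $V$, we construct an admissible $V$-close $f'$ such that $\psi_{f'}(T,S)$ misses $K$.

For a continuous seminorm $q$ on $Z$, put
$$q_+(z):=\inf_{z'\in C}q(z+z'),\qquad\|z\|_q:=\max\{q_+(z),q_+(-z)\}.$$
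The function $q_+$ is sublinear and nondecreasing, and $\|\cdot\|_q$ is a seminorm that equals $q_+$ on $C$. A map is both $C$-continuous and $(-C)$-continuous iff it is continuous for all these seminorms.

By Step (I) of the proof of [1, Theorem 3.1], for each $(x,y)\in E\times D$ there is $u^*\in E$ with $f(x,y,u^*)\le f(x,y,u)$ for all $u\in E$. Put $\mu(x,y):=f(x,y,u^*)$. Monotonicity of $q_+$ gives
$$\|\mu(x,y)-\mu(x',y')\|_q\le\sup_{u\in E}\|f(x,y,u)-f(x',y',u)\|_q.$$
Since $E$ is compact, $g:=f-\mu\ge0$ is continuous for every $\|\cdot\|_q$.

Now fix $q$ with $\{q<9\}\subset V$. Then $\|z\|_q<9$ implies $z\in(V+C)\cap(V-C)$. The real function $\varphi:=q_+\circ g$ is continuous, and it is quasiconvex in $u$.

(III) We construct a continuous $b:\Gamma_K\to E$ with
$$b(x,y)\ne x,\qquad\varphi(x,y,b(x,y))<1.\tag{5}$$
At a point of $\Gamma_K\setminus\Lambda$, the minimizer $u^*$ is an improvement with $\varphi=0$. It remains an improvement with $\varphi<1$ at nearby points of $\Gamma_K$. By a partition of unity, we may therefore define $c$ on $\Gamma_K\setminus\Lambda$ from an improvement $u$ with $\varphi(x,y,u(x,y))<1$.

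On $\Gamma_K\cap\Lambda$ we have $\mu\ge0=f(x,y,x)$, so $\varphi(x,y,x)=0$. Choose $s>0$ with $K+s\mathbb B\subset E$, and an open neighborhood $N$ of $\Gamma_K\cap\Lambda$ in $\Gamma_K$, such that $\varphi(x,y,x+sp)<1$ on $N$ for all unit vectors $p$.

Let $\lambda:\Gamma_K\to[0,1]$ be continuous, zero outside $N$, and equal to $1$ on an open neighborhood $N'$ of $\Gamma_K\cap\Lambda$. Since $K$ is unobstructed, $c$ extends from $\Gamma_K\setminus N'$ to a map $p:\Gamma_K\to\mathbb S^{n-1}$. Put
$$b:=(1-\lambda)u+\lambda(x+sp),$$
read as $x+sp$ on $N'$. Then $b-x$ is a positive multiple of $p$, and quasiconvexity gives the inequality in (5). Extend $b$ to a continuous map $E\times D\to\mathbb R^n$.

(IV) Choose $e\in C\setminus(-C)$ with $q(e)\le1$. Let $\chi$ be continuous and nondecreasing, with $\chi=0$ on $[0,2]$ and $\chi=1$ on $[3,\infty)$. Suppressing the variables $(x,y)$, define
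$$\beta(u):=\min\Big\{\max\{2-\varphi(u),0\},\ \frac1{1+|u-b|}\Big\},$$
$$g'(u):=\chi(\varphi(u))g(u)-\beta(u)e,\qquad f'(u):=g'(u)-g'(x).$$
Then $f'$ has the required continuity and vanishes on the diagonal. Since $f(u)=g(u)-g(x)$ and $\|g'-g\|_q\le4$, it is $V$-close to $f$.

To check proper quasiconvexity, let $v\in[u_1,u_2]$. If $\varphi(v)\le2$, use the quasiconcavity of $\beta$ to choose $i$ with $\beta(v)\ge\beta(u_i)$. Then
$$g'(v)=-\beta(v)e\le-\beta(u_i)e\le g'(u_i).$$
If $\varphi(v)>2$, choose $i$ with $g(v)\le g(u_i)$. Then $\varphi(u_i)\ge\varphi(v)$ and $\beta$ vanishes at both points, so again $g'(v)\le g'(u_i)$. Thus $f'$ is admissible.

Finally, on $\Gamma_K$, (5) gives $\beta(b)=1>\beta(x)$. Hence $f'(b)\le-(1-\beta(x))e$, and so $f'(b)\notin C$. As $b\in E=S(x)$, there is no solution in $K$. □

## 5 Comparison of the Two Kinds of Stability

We return to the linear problem and the notation of Sect. 3.

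**Theorem 5.1** *Let $T$ be continuous, and let $x_0$ be an isolated solution with $W\subset\operatorname{ri}A$. If*
$$\Sigma^k\alpha(x_0)\ne0\quad\text{in }\pi_{n+k-1}(\mathbb S^{n-1}),$$
*then $x_0$ is fully essential. If $x_0\in\operatorname{int}S(x_0)$, the converse holds.*

*Proof* (I) Put $\Phi(x,y):=\Pi_{S(x)}(x-y)-x$. This map vanishes exactly on $\Lambda$. If $x\in S(x)$, then $\langle y,\Phi\rangle\le-|\Phi|^2$. Thus $x+\Phi$ is an improvement off $\Lambda$, and we may take $c=\Phi/|\Phi|$. Projections are firmly nonexpansive, so
$$|\Phi(x,y)-\Phi(x,y')|^2\le\langle\Phi(x,y)-\Phi(x,y'),\,y'-y\rangle.\tag{6}$$

We draw two consequences. The first is
$$\Phi(x,y)+s\,d(x)\ne0\quad\text{if }d(x)\ne0,\ y\in T(x),\ s\ge0.\tag{7}$$
Indeed, Lemma 2.1(i) gives $y'\in T(x)$ with $\Phi(x,y')=d(x)$ and $\langle d(x),y'-y\rangle\ge0$. If $\Phi(x,y)=-s\,d(x)$, then (6) yields $(1+s)^2|d(x)|^2\le0$, which is false.

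For the second, fix $w\in W$ and put
$$\Psi_s(v,a):=v+(1-s)\Phi(x_0,a)+s(w-a),\quad v\in F^\perp,\ a\in A,\ s\in[0,1].$$
Suppose that $\Psi_s(v,a)=0$. Taking the inner product with $w-a\in F$ and using (6), we get
$$(1-s)|\Phi(x_0,a)|^2+s|w-a|^2\le0.$$
It follows that $a\in W$ and $v=0$. Therefore
$$\Psi_s(v,a)\ne0\quad\text{if }v\ne0\text{ or }a\in\operatorname{rbd}A.\tag{8}$$

(II) Choose $t>0$ with $|\Phi(x_0,a)|>2t$ on $\operatorname{rbd}A$. For $K:=x_0+r\mathbb B$, define $J:K\times A\to\Gamma_K$ by $J(x,a):=(x,\Pi_{T(x)}(a))$. Put
$$\kappa(x):=\frac{t|x-x_0|}{r}\frac{d(x)}{|d(x)|},\qquad\bar\kappa(x):=\frac{t|x-x_0|}{r}\frac{Pd(x)}{|Pd(x)|},$$
both equal to $0$ at $x_0$. As $r\to0$, the differences $\Phi(J(x,a))-\Phi(x_0,a)$ and $\kappa(x)-\bar\kappa(x)$ tend to zero uniformly on $K\times A$.

The set $\Delta:=(\partial K\times A)\cup(K\times\operatorname{rbd}A)$ is an $(n+k-1)$-sphere bounding the ball $K\times A$. For small $r$, we claim that there are homotopies of maps $\Delta\to\mathbb R^n\setminus\{0\}$
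$$\Phi\circ J\ \simeq\ \Phi\circ J+\kappa\ \simeq\ \Psi_0(\bar\kappa(x),a)\ \simeq\ \bar\kappa(x)+w-a.\tag{9}$$
Each is a straight-line homotopy. The first avoids $0$ on $\partial K\times A$ by (7), and on $K\times\operatorname{rbd}A$ by the choice of $t$. For the second, (8) and compactness bound $|\Psi_0(\bar\kappa(x),a)|$ below on $\Delta$ by a positive number independent of $r$, while the difference of the two maps tends to zero. The third avoids $0$ by (8).

After normalization, the last map in (9) is homotopic to the join of a representative of $\alpha(x_0)$ with a homeomorphism of $(k-1)$-spheres. So it is null-homotopic iff $\Sigma^k\alpha(x_0)=0$.

If $c$ extended from $H:=J(\Delta)$ to $\Gamma_K$, then $c\circ J|_\Delta$ would extend over $K\times A$. Thus $\Sigma^k\alpha(x_0)\ne0$ implies that all small balls $K$ are obstructed. By Theorem 4.1(i), $x_0$ is fully essential.

(III) Now let $x_0\in\operatorname{int}S(x_0)$ and $\Sigma^k\alpha(x_0)=0$. Then $W=\{0\}$ and $A\subset F$. Take $r$ so small that, on $K$, both $x$ and $x+d(x)$ are interior to $S(x)$, and $Pd(x)\ne0$ for $x\ne x_0$. Lemma 2.1(i) then gives
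$$\langle y,d(x)\rangle\le-|d(x)|^2,\quad\forall(x,y)\in\Gamma_K.\tag{10}$$

On $\Gamma^*:=\Gamma_K\setminus\{(x_0,0)\}$, the segment from $-y$ to $Pd(x)-(y-Py)$ misses $0$. Indeed, its $F$-component is constantly $Py-y$. If this vanishes, then $y\in F^\perp$, so $x\ne x_0$. By (10), both endpoints then have positive inner product with $Pd(x)$.

The second endpoint factors through the map $(x,z)\mapsto Pd(x)-z$ on $(K\times F)\setminus\{(x_0,0)\}$. This space deformation retracts onto $\Delta$, where the map is homotopic to the last map in (9). Hence $y/|y|$ is null-homotopic on $\Gamma^*$.

Given $\eta>0$, use Borsuk's theorem to extend $y/|y|$ from $\{(x,y)\in\Gamma_K:|y|\ge\eta\}$ to a map $p:\Gamma_K\to\mathbb S^{n-1}$. The map $v:=\max\{|y|,\eta\}\,p$ has no zero and satisfies $|v-y|\le2\eta$. Extend it continuously to $E\times\mathbb R^n$, keeping this bound. Then
$$f'(x,y,u):=\langle v(x,y),u-x\rangle$$
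is admissible, and $|f'-f|\le2\eta\operatorname{diam}E$. On $\Gamma_K$ we have $v\ne0$ and $x\in\operatorname{int}S(x)$, so $\psi_{f'}(T,S)$ misses $K$. As $\eta$ is arbitrary, $x_0$ is not fully essential. □

**Corollary 5.1** *Consider the isolated solutions $x_0$ of linear problems in $\mathbb R^n$ with $T$ continuous, $\dim T(x_0)=k$ and $W(x_0)\subset\operatorname{ri}T(x_0)$.*

(i) *If $n\ge2k+3$, every essential solution of this kind is fully essential.*

(ii) *If $n=2k+2$ and $k\ge1$, the same conclusion holds iff $n=6$ or $n=14$.*

*Proof* By Corollary 3.1(ii), Theorem 5.1 and Example 3.1, the conclusion holds iff $\Sigma^k$ is injective on $\pi_{n-1}(\mathbb S^{n-k-1})$. By Freudenthal's theorem, suspension is an isomorphism on $\pi_i(\mathbb S^m)$ for $i<2m-1$. This gives (i).

In (ii), put $m=k+1$, so that $n=2m$. The kernel of the first suspension on $\pi_{2m-1}(\mathbb S^m)$ is generated by the Whitehead square $[\iota_m,\iota_m]$, and the later suspensions are isomorphisms [13]. By Adams' theorem [14], this square vanishes iff $m\in\{1,3,7\}$. □

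*Example 5.1* In Example 3.1 take $\mathbb R^4=\mathbb C^2$, $k=1$, an integer $m\ge1$, and
$$\xi(z_1,z_2):=\big(2z_1^m\bar z_2,\ |z_1|^{2m}-|z_2|^2\big)\in\mathbb C\times\mathbb R.$$
The map $\xi/|\xi|$ is the Hopf map preceded by a map of degree $m$. So $\alpha(0)=\pm m$ in $\pi_3(\mathbb S^2)=\mathbb Z$, and its suspension is $m\bmod2$ in $\pi_4(\mathbb S^3)=\mathbb Z/2$.

The solution $0$ has degree zero, yet it is essential for every $m$. It is fully essential exactly when $m$ is odd. For $m=2$, it survives all small perturbations of the kind considered in [1], but it is destroyed by arbitrarily small changes of the trifunction.

## References

1. Hou, S.H., Gong, X.H., Yang, X.M.: Existence and stability of solutions for generalized Ky Fan inequality problems with trifunctions. J. Optim. Theory Appl. **146**, 387–398 (2010)
2. Fort, M.K.: Essential and non essential fixed points. Am. J. Math. **72**, 315–322 (1950)
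3. Tan, K.K., Yu, J., Yuan, X.Z.: The stability of Ky Fan's points. Proc. Am. Math. Soc. **123**, 1511–1519 (1995)
4. Yu, J., Xiang, S.W.: On essential components of the set of Nash equilibrium points. Nonlinear Anal. **38**, 259–264 (1999)
5. O'Neill, B.: Essential sets and fixed points. Am. J. Math. **75**, 497–509 (1953)
6. Kien, B.T., Wong, M.M., Wong, N.C., Yao, J.C.: Degree theory for generalized variational inequalities and applications. Eur. J. Oper. Res. **192**, 730–736 (2009)
7. Franek, P., Krčál, M.: Robust satisfiability of systems of equations. J. ACM **62**(4) (2015); arXiv:1402.0858
8. Aubin, J.P., Cellina, A.: Differential Inclusions. Springer, Berlin (1984)
9. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press, Princeton (1941)
10. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. **51**, 479–494 (2000)
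11. Toda, H.: Composition Methods in Homotopy Groups of Spheres. Princeton University Press, Princeton (1962)
12. Borglin, A., Keiding, H.: Existence of equilibrium actions and of equilibrium: a note on the "new" existence theorems. J. Math. Econ. **3**, 313–316 (1976)
13. Whitehead, G.W.: Elements of Homotopy Theory. Springer, New York (1978)
14. Adams, J.F.: On the non-existence of elements of Hopf invariant one. Ann. Math. **72**, 20–104 (1960)
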